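# A Short Proof of the Bias and Variance Formulas for Copas' Local Likelihood Density Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim, Park and Kim (2001) obtained the small bandwidth variance and bias of Copas' estimator for local models with at most four parameters. We give a short proof that treats any number $p$ of parameters at once. We use their smoothness, nonsingularity and uniqueness assumptions, and two conditions implicit in their argument: the population parameter converges, and the estimated parameter does not degenerate. The second condition concerns only the variance and is superfluous when $nh^{2p-1}\to\infty$. An example shows that it cannot be omitted in general.

*Keywords:* local likelihood ; equivalent kernel ; Wronskian ; asymptotic bias ; asymptotic variance

## 1. INTRODUCTION

A local likelihood density estimator fits a model $f_\theta=f(\cdot;\theta)$ to the data near a point $x$ and reports the fitted value at $x$. Let $X_1,\dots,X_n$ be independent, with density $f$, distribution $F$ and empirical distribution $F_n$. For a kernel $K$ and a bandwidth $h$, put $K_h(t)=K(t/h)/h$. Hjort and Jones (1996) and Loader (1996) use the criterion

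$$\int K_h(t-x)\log f_\theta(t)\,dF_n(t)-\int K_h(t-x)f_\theta(t)\,dt. \tag{1.1}$$

With $w(t)=K_h(t-x)/K_h(0)$, the criterion of Copas (1995) is

$$L_n(\theta)=\int w\log f_\theta\,dF_n+\Big(1-\int w\,dF_n\Big)\log\Big(1-\int wf_\theta\,dt\Big). \tag{1.2}$$

Eguchi and Copas (1998) placed both in one class and studied it for large $h$. Kim, Park and Kim (2001), hereafter KPK, found that for small $h$ and $p\le4$ parameters the two estimators have the same leading variance and bias. Like Hjort and Jones, they obtain the bias by expanding the likelihood equation to order $h^6$ and solving the coefficient equations for each $p$ in turn. Park, Kim and Jones (2002) developed the small $h$ theory for the Eguchi–Copas class. We have not had access to the full text of that paper, and claim no priority for results with general $p$.

Our aim is a simpler proof. Copas' likelihood equation says that a residual is orthogonal to the scores. On the scale $y=(t-x)/h$, the scores span the polynomials of degree less than $p$ multiplied by one common factor $1+chy$, up to $o(h)$. A single test function therefore gives the bias for every $p$, with no expansion of the parameter in powers of $h$ and no coefficient matching. The same description of the scores gives the variance without the Hessian of $L_n$.

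Several ingredients are borrowed. Hjort and Jones (1996, Sections 3.2 and 4.2) rescale the parameters and replace the scores by monomials in their variance calculation. The equivalent kernel is that of local polynomial regression (Ruppert and Wand, 1994). The likelihood equation with a scalar factor is the form used by Eguchi and Copas (1998). Locating likelihood roots by Brouwer's theorem goes back at least to Aitchison and Silvey (1958).

## 2. ASYMPTOTIC PROPERTIES

Let $\theta$ range over an open set $\Theta\subset\mathbb R^p$, and let $u_\theta=\partial\log f_\theta/\partial\theta$. The estimator is $\widehat f_n(x)=f(x;\widehat\theta_n)$, where $\widehat\theta_n$ and its population version $\theta_h$ solve, respectively,

$$\frac{\partial}{\partial\theta}L_n(\theta)=0,\qquad \frac{\partial}{\partial\theta}\mathrm EL_n(\theta)=0. \tag{2.1}$$

We assume the following.

**(A.1)** $K$ is a compactly supported symmetric density, with $0<K(0)<\infty$ and $\int K^2<\infty$.

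**(A.2)** For $t$ in a compact neighborhood of $x$, the functions $f(t)$ and $f(t;\theta)$ are $p+2$ times continuously differentiable.

**(A.3)** For each $\theta$, $f(x;\theta)>0$ and the matrix $B_\theta$ with columns $u_\theta^{(j)}(x)/j!$, $0\le j<p$, is nonsingular.

**(A.4)** For small $h$ the solution $\theta_h$ exists and is unique, and $\theta_h\to\theta_0\in\Theta$ as $h\to0$. With probability tending to one, the solution $\widehat\theta_n$ exists and is unique.

Call a subset of $\Theta$ *regular* if $1/f(x;\theta)$, $B_\theta^{-1}$ and the derivatives in (A.2) of orders $0,\dots,p+2$ are bounded on it. Compact sets are regular. The nondegeneracy condition is:

**(A.5)** For each $\eta>0$, some regular set contains $\widehat\theta_n$ with probability at least $1-\eta$ for all large $n$.

**Remark 1.** The conditions on $K(0)$ and $\int K^2$ are needed to define (1.2) and the variance. For $p\le4$, (A.2) follows from KPK's six bounded derivatives, and (A.3) is their functional independence in the form in which they use it. They do not list $\theta_h\to\theta_0$ or (A.5), but they use both: they expand $\theta_h$ about $h=0$, and their expansion of $\widehat\theta_n$ presupposes that it lies near $\theta_h$.

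Put $V(y)=(1,y,\dots,y^{p-1})^T$ and $\mu_j=\int y^jK$. Let $m$ be the even one of $p$ and $p+1$, and define

$$M=\int KVV^T,\qquad \ell(y)=V(0)^TM^{-1}V(y),\qquad \kappa=\int y^m\ell K.$$

Then $\ell$ is the only polynomial of degree less than $p$ with $\int \ell KV=V(0)$. By symmetry it is even, so

$$\int\ell K=1,\qquad \int y^j\ell K=0\quad(0<j<m). \tag{2.2}$$

For $p=1,2$ we have $\ell=1$ and $\kappa=\mu_2$. For $p=3,4$,

$$\ell(y)=\frac{\mu_4-\mu_2y^2}{\mu_4-\mu_2^2},\qquad \kappa=-\frac{\mu_2\mu_6-\mu_4^2}{\mu_4-\mu_2^2}.$$

With these values the next two results give the formulas of KPK's Theorems 1 and 2.

**Theorem 1.** *Let $h\to0$ and $nh\to\infty$. Assume (A.1)–(A.4), and either (A.5) or $nh^{2p-1}\to\infty$. Then*

$$\widehat f_n(x)=f(x;\theta_h)+(nh)^{-1/2}\sigma(x)Z_n+O_p((nh)^{-1}),\qquad \sigma^2(x)=f(x)\int\ell^2K^2,$$

*where $Z_n\to N(0,1)$ in distribution.*

**Theorem 2.** *Assume (A.1)–(A.4). Put $b_h(x)=f(x;\theta_h)-f(x)$, $d=f-f_{\theta_0}$ and $c=W'(x)/\{pW(x)\}$, where $W$ is the Wronskian of the components of $u_{\theta_0}$. Then, as $h\to0$,*

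$$b_h(x)=\frac{\kappa}{m!}\big\{d^{(m)}(x)+mc\,d^{(m-1)}(x)\big\}h^m+o(h^m), \tag{2.3}$$

*and $d^{(m-1)}(x)=0$ for even $p$. In particular, with all functions evaluated at $x$, the leading term is*

(i) $\frac12\mu_2\{d''+2(u_{\theta_0}'/u_{\theta_0})d'\}h^2$ *for $p=1$;*

(ii) $\frac12\mu_2d''h^2$ *for $p=2$;*

(iii) $-\frac12\kappa\{\frac A9d^{(3)}-\frac1{12}d^{(4)}\}h^4$ *for $p=3$, where $A=-W'/W$;*

(iv) $\frac1{24}\kappa\, d^{(4)}h^4$ *for $p=4$.*

The constant $A$ of Hjort and Jones and of KPK is characterized by $u_{\theta_0}'''+Au_{\theta_0}''\in\operatorname{span}(u_{\theta_0},u_{\theta_0}')$ at $x$. By Cramer's rule it equals $-W'/W$. Both theorems also hold with (1.1) in place of $L_n$: put $\rho=1$ in the proofs and omit (3.4).

**Remark 2.** If $nh\to\infty$ but $nh^{2p-1}\to0$, then (A.5) fails, so $\widehat\theta_n$ does not stay near $\theta_h$. In this range the conclusion of Theorem 1 depends on the model. Under (A.1)–(A.4) it still holds for the normal and log-polynomial models. It fails for a three-parameter model that satisfies all of KPK's listed assumptions, so their Theorem 1 needs a condition beyond that list. These claims are verified after the two proofs, which do not depend on them.

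## 3. PROOFS

Take $x=0$, and let $I=[-s,s]$ contain the support of $K$. Estimates for functions of $y$ are uniform on $I$. Write

$$\varepsilon=(nh)^{-1/2},\qquad \delta=h\varepsilon+\varepsilon^2,\qquad H=\operatorname{diag}(1,h,\dots,h^{p-1}),$$

$$\langle g,r\rangle=\int K(y)g(y)r(hy)\,dy,\qquad \nu(g)=\int K_h(t)g(t/h)\,d(F_n-F)(t).$$

We have $\mathrm E\nu(g)^2=O(\varepsilon^2)$ uniformly over $|g|\le1$. For $g\in C^1(I)$, the identity $\nu(g)=g(-s)\nu(1)+\int_Ig'(z)\nu(1_{(z,s]})\,dz$ therefore gives

$$|\nu(g)|\le\|g\|_{C^1(I)}\,O_p(\varepsilon), \tag{3.1}$$

with a random factor that does not depend on $g$.

*The scores.* By the definition of $B_\theta$, the Taylor polynomial of degree $p-1$ of $v_\theta=B_\theta^{-1}u_\theta$ at $0$ is $V$. Hence

$$q_\theta(y):=H^{-1}v_\theta(hy)=V(y)+h^pH^{-1}\int_0^y\frac{(y-z)^{p-1}}{(p-1)!}\,v_\theta^{(p)}(hz)\,dz. \tag{3.2}$$

Here $h^pH^{-1}=\operatorname{diag}(h^p,\dots,h)$. Thus $q_\theta=V+O(h)$ in $C^1(I)$, uniformly on regular sets. Also, $q_\theta(y)$ is Lipschitz in $\theta$ near $\theta_0$, uniformly in small $h$. We denote the components of $q_{\theta_h}$ by $q_0,\dots,q_{p-1}$.

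*The likelihood equation.* Put

$$\rho=\frac{1-\int w\,dF_n}{1-\int wf_\theta\,dt},\qquad r=\rho f_\theta-f.$$

The gradient of (1.2) is $\int wu_\theta\,(dF_n-\rho f_\theta\,dt)$. Multiplying it by $K_h(0)H^{-1}B_\theta^{-1}$ turns the first equation of (2.1) into

$$S(\theta):=\nu(q_\theta)-\langle q_\theta,r\rangle=0. \tag{3.3}$$

The definition of $\rho$ rearranges to

$$\rho-1=\frac h{K(0)}\{\langle1,r\rangle-\nu(1)\}. \tag{3.4}$$

Since $L_n$ is affine in $F_n$, the same equations hold at $\theta_h$ with $F$ in place of $F_n$ and $\nu=0$. There we write $\rho_h$ and $r_h$ for $\rho$ and $r$.

Consider a solution in a regular set. Then $\rho=1+O_p(h)$, so we may suppose $|\rho|\le2$. With $\beta=(h^jr^{(j)}(0)/j!)_{j<p}$, Taylor's formula and (3.3) give

$$r(hy)=V(y)^T\beta+O(h^p),\qquad \{M+O(h)\}\beta=\nu(q_\theta)+O(h^p). \tag{3.5}$$

At $\theta_h$ this forces $\beta=O(h^p)$. Moreover $\langle1,r_h\rangle=\langle1-q_0,r_h\rangle$ by (3.3), and $1-q_0=O(h)$. Using (3.4), we obtain in turn

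$$r_h(hy)=O(h^p),\qquad \rho_h=1+O(h^{p+2}),\qquad b_h(0)=r_h(0)+O(h^{p+2}). \tag{3.6}$$

Letting $h\to0$ in $r_h^{(j)}(0)=O(h^{p-j})$ shows that $d^{(j)}(0)=0$ for $j<p$. In particular $f(0)=f(0;\theta_0)>0$.

**Proof of Theorem 1.** We show that

$$\widehat f_n(0)-f(0;\theta_h)=\nu(\ell)+O_p(\delta). \tag{3.7}$$

This suffices. Indeed, $\nu(\ell)/\varepsilon$ is a centered sum of independent variables whose variance tends to $\sigma^2(0)$. Lindeberg's condition holds because $\int(\ell K)^21\{|\ell K|>\eta/\varepsilon\}\to0$ for every $\eta>0$. So we may take $Z_n=\nu(\ell)/\{\varepsilon\sigma(0)\}+O_p(h)$. By passing to subsequences, we need only consider two cases.

*Case 1: $nh^{2p-1}\to\infty$.* Let $J(\theta)$ be the vector of the first $p$ Taylor coefficients of $\log f_\theta$ at $0$. Its Jacobian is $B_\theta^T$, so $J$ has a $C^1$ local inverse near $J(\theta_0)$. Fix $C>0$. Since $\varepsilon h^{1-p}\to0$, for large $n$ we can define $\theta=\theta(\alpha)$ on the ball $|\alpha|\le C\varepsilon$ by

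$$J(\theta)=J(\theta_h)+H^{-1}\alpha,$$

and then $\theta-\theta_h=O(\varepsilon h^{1-p})$. The following estimates are uniform on this ball.

By the chain rule, the gradient of $\log f_\theta(hy)$ in $\alpha$ is $q_\theta(y)=V(y)+O(h)$. Since $f_{\theta_h}(hy)=f(0)+O(h)$ by (3.6),

$$f_\theta(hy)-f_{\theta_h}(hy)=f(0)V(y)^T\alpha+O(\delta). \tag{3.8}$$

The numerators of $\rho$ and $\rho_h$ differ by $O_p(h\varepsilon)$, and by (3.8) so do their denominators. Hence $(r-r_h)(hy)=f(0)V(y)^T\alpha+O_p(\delta)$. As $\langle q_{\theta_h},r_h\rangle=0$,

$$\begin{aligned}S(\theta)&=\nu(q_\theta)-\langle q_\theta,r-r_h\rangle-\langle q_\theta-q_{\theta_h},r_h\rangle\\&=\nu(V)-f(0)M\alpha+O_p(\delta).\end{aligned} \tag{3.9}$$

Here we used (3.1) for the first term, and the bound $O(\varepsilon h^{1-p})\,O(h^p)$ for the third.

The continuous map $\alpha\mapsto\alpha+\{f(0)M\}^{-1}S(\theta(\alpha))$ thus equals $\{f(0)M\}^{-1}\nu(V)+o_p(\varepsilon)$. If $C$ and then $n$ are large, it sends the ball into itself with probability as close to one as we wish. By Brouwer's theorem it then has a fixed point $\alpha$. There $S=0$, so $\theta(\alpha)=\widehat\theta_n$ by uniqueness, and $f(0)\alpha=M^{-1}\nu(V)+O_p(\delta)$. Putting $y=0$ in (3.8) gives (3.7).

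*Case 2: $nh^{2p-1}$ is bounded.* Now $h^p=O(h\varepsilon)$. By (A.5) we may apply (3.5) at $\widehat\theta_n$, and with (3.1) it gives

$$\beta=M^{-1}\nu(V)+O_p(h\varepsilon). \tag{3.10}$$

Hence $r(hy)=O_p(\varepsilon)$, and $\rho=1+O_p(h\varepsilon)$ by (3.4). Therefore

$$\widehat f_n(0)-f(0)=r(0)+O_p(h\varepsilon)=\nu(\ell)+O_p(h\varepsilon).$$

Since $b_h(0)=O(h^p)=O(h\varepsilon)$, (3.7) follows. ∎

**Proof of Theorem 2.** Let $v_*$ be the last component of $v_{\theta_0}$. The Wronskian of $v_{\theta_0}$ is a constant multiple of $W$, and its matrix at $0$ is $\operatorname{diag}(0!,\dots,(p-1)!)$. Differentiating the determinant gives $W'(0)/W(0)=v_*^{(p)}(0)/(p-1)!$, that is, $c=v_*^{(p)}(0)/p!$. So (3.2) at $\theta_h$ reads

$$q_j(y)=y^j+O(h^2)\quad(j<p-1),\qquad q_{p-1}(y)=(1+chy)y^{p-1}+o(h).$$

For $j<p-1$ it follows that $(1+chy)y^j=q_j+chq_{j+1}+O(h^2)$. Thus $(1+chy)\ell(y)$ is within $o(h)$ of a linear combination of the $q_j$.

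Put $g_h(t)=(1+ct)r_h(t)$. Since $\langle q_j,r_h\rangle=0$ and $r_h(hy)=O(h^p)$, we conclude that

$$\langle\ell,g_h\rangle=o(h^{p+1}).$$

On the other hand, Taylor's formula and (2.2) give

$$\langle\ell,g_h\rangle=r_h(0)+\frac{\kappa}{m!}\,g_h^{(m)}(0)h^m+O(h^{m+1}).$$

Here $m\le p+1$ and $g_h^{(m)}(0)\to-\{d^{(m)}(0)+mc\,d^{(m-1)}(0)\}$. Together with (3.6), this proves (2.3). For even $p$ we have $m-1<p$, so $d^{(m-1)}(0)=0$. ∎

**Verification of Remark 2.** Let $nh^{2p-1}\to0$. If (A.5) held, the last coordinate of $\beta/\varepsilon$ would have a nondegenerate normal limit by (3.10). But by its definition it would be $O_p(h^{p-1}/\varepsilon)=o_p(1)$.

*Models for which the conclusion holds.* The argument of Case 1 still applies if $\theta(\alpha)$ is defined on the ball and $q_\theta=V+O(h+\varepsilon)$ there in $C^1(I)$. The third term in (3.9) is then $O(h^p)=O(h\varepsilon)$. For log-polynomial models $J$ is the identity and $q_\theta=V$.

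For the normal model, $\log f_\theta(t)=J_0+J_1t-\lambda t^2/2$, where $2J_0=\log(\lambda/2\pi)-J_1^2/\lambda$. This equation determines $\lambda>0$ smoothly for every $J\in\mathbb R^2$, and it gives

$$|\partial\lambda/\partial J_0|\le2\lambda,\qquad|\partial\lambda/\partial J_1|\le\lambda^{1/2},\qquad\lambda\le\max(J_1^2,\,2\pi e^{2J_0+1}).$$

On the ball, therefore, $q_\theta-V=O(h^2\lambda+h\lambda^{1/2})=O(h+\varepsilon)$ in $C^1(I)$.

*A model for which it fails.* Take $K=\frac121_{[-1,1]}$ and $h=n^{-1/4}$, so that $\varepsilon=h^{3/2}$. On $[-1,1]$ let $f=\gamma_0=1/200$ and

$$f(t;\gamma,b,\tau)=\gamma\exp(bt+t^2\sin\tau+t^3\cos\tau),\qquad \tfrac12\gamma_0<\gamma<2\gamma_0,\quad|b|<1,\quad|\tau|<\tfrac\pi2.$$

Extend these to densities by a smooth cutoff, placing the remaining mass in a distant bump. The derivatives of each order are bounded uniformly in $\theta$, and $B_\theta=\operatorname{diag}(1/\gamma,1,\cos\tau)$ is nonsingular.

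Let $P_n$ and $P$ be the masses of $[-h,h]$ under $F_n$ and $f_\theta$. Let $T$ be the average of $(Y,Y^2,Y^3)$ over those $Y=X_i/h$ that lie in $[-1,1]$, and put $z=(hb,h^2\sin\tau,h^3\cos\tau)$. Then

$$L_n=P_n\log P+(1-P_n)\log(1-P)+P_n\{\Lambda(z)-\log2h\},$$

$$\Lambda(z)=z\cdot T-\log\int K(y)e^{z_1y+z_2y^2+z_3y^3}dy.$$

For $\mathrm EL_n$, replace $P_n$ by $2h\gamma_0$ and $T$ by $(0,\frac13,0)$. The equation for $\gamma$ is $P=P_n$, so

$$\widehat f_n(0)=\frac{P_n}{2h}\{1+O(h^2)\},\qquad f(0;\theta_h)=\gamma_0+O(h^2).$$

Their difference divided by $\varepsilon$ tends to $N(0,\gamma_0/2)$, whereas $\sigma^2(0)=9\gamma_0/8$. The solution of (2.1) need not maximize $L_n$ here, but a maximizer over the closure of $\Theta$ also has $P=P_n$ with probability tending to one, and hence the same limit.

It remains to check (A.4). The Hessian of $\Lambda$ is nonrandom and negative definite, and $\nabla\Lambda(0)/\varepsilon$ has a nondegenerate normal limit. With probability tending to one, $\partial_1\Lambda=0$ therefore determines, for every $\tau$, a unique $z_1=O_p(\varepsilon)=o_p(h)$. Let $G_2(\tau)$ and $G_3(\tau)$ be the other two partial derivatives of $\Lambda$ at that point. Up to $O_p(h^2)=o_p(\varepsilon)$, this pair is a fixed linear function of $\nabla\Lambda(0)$ of rank two. Uniformly in $\tau$, we have $G_j=O_p(\varepsilon)$, $1/G_j=O_p(1/\varepsilon)$ and $G_j'=O_p(h^2)$. The equation for $\tau$ is

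$$\tau=\arctan\frac{G_2(\tau)}{hG_3(\tau)}.$$

The right side maps $[-\pi/2,\pi/2]$ into its interior and has derivative $O_p(h^3/\varepsilon)=o_p(1)$. So there is exactly one solution, with probability tending to one.

In the population case, eliminating $z_1=O(h^2)$ leaves an analytic function of $(z_2,z_3)$. It is even in $z_3$ and has a nondegenerate maximum, equal to $0$, at the origin. Substitute $z_2=h^2\zeta$ and $z_3^2=h^6(1-\zeta^2)$, where $\zeta=\sin\tau$, and divide by $h^4$. The result converges in $C^2[-1,1]$ to a negative multiple of $\zeta^2$. For small $h$ it therefore has exactly one critical point, which tends to $0$. Hence $\theta_h$ is unique and tends to $(\gamma_0,0,0)$. ∎
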